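# Rapid Mixing and the Hardness of Learning Ising Models Privately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the SXDH assumption on bilinear groups, we show that no polynomial-time differentially private algorithm learns rapidly mixing Ising models, or even generates synthetic data matching their two-way marginals to within a small constant. (We call a model rapidly mixing if its weights are polynomially bounded and its Glauber dynamics converges in polynomial time from every starting point.) Without privacy, this class is learnable in polynomial time. In contrast, the hardness results of Dwork et al. (STOC '09) and of Ullman and Vadhan (J. Cryptology '20) for synthetic data concern distributions that cannot be efficiently learned at all. The proof embeds a rerandomizable proof of knowledge of a signature, together with a PCP, into an Ising model with no spurious local minima. We also show that the class is efficiently and privately learnable if SZK = BPP, so some hardness in statistical zero knowledge is necessary for the result.

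## 1. Introduction

A common way to share a sensitive database is to fit a generative model to it and publish samples from the model. Graphical models are a standard choice [22]. This approach rests on the hope that whenever a population can be modeled efficiently, it can also be modeled efficiently and privately, perhaps from a larger sample. We show that this hope fails for one of the most basic classes of graphical models.

**Differential Privacy.** An algorithm is *$(\varepsilon,\delta)$-differentially private* [11] if replacing one input row raises the probability of any event by at most a factor $e^\varepsilon$ and an additive $\delta$. Privacy is required on every database. Accuracy will be required only when the rows are independent samples from a distribution in a given class.

**Previous Results on Synthetic Data and Private Learning.** Blum, Ligett and Roth [6] showed that very expressive private synthetic data can be produced in exponential time. Dwork et al. [12] used digital signatures to show that polynomial time does not suffice. Ullman and Vadhan [27] added PCPs and obtained hardness for two-way marginals, assuming only one-way functions.

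In these lower bounds each row encodes a signed message, so generating a fresh row is a forgery. The hard distributions therefore defeat every efficient learner, private or not. The same is true of the signature-based Ising models of Risteski and Vuong [23]. These results leave open whether privacy is a computational obstacle for data that we know how to model.

The corresponding question for PAC learning goes back to Kasiviswanathan et al. [17]. Bun and Zhandry [10] answered it with a concept class built from order-revealing encryption. For natural estimation problems, there are tradeoffs between time and polynomial sample sizes [15]. When running time is ignored, Afzali et al. [1] recently showed that learnable classes of distributions are privately learnable.

For Ising models, Zhang et al. [28] learn the parameters privately, in time exponential in the *width* (the largest total weight at a variable). Koehler, Lee and Vuong [20] avoid this exponential dependence for models with good mixing properties. They estimate the Glauber dynamics and start it from training examples, which is not private.

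**Our Results.** Let $\mathcal R_d$ be the class of Ising models on $\{0,1\}^d$ with width at most $d$ and worst-case mixing time at most $d^2$. It is learnable in total variation distance in polynomial time, by the method of [20] (see Section 5.1). It is also privately learnable from polynomially many samples in exponential time, by rounding the weights and applying private hypothesis selection [9]. We prove that privacy and efficiency cannot be had together.

**Theorem 1.1.** *Assume SXDH. There is a constant $\alpha>0$ such that, for every polynomial $n=n(d)$, no polynomial-time $(1,1/4n)$-differentially private algorithm does either of the following with probability $1/2$, given $n$ samples from an arbitrary $\mu\in\mathcal R_d$:*

1. *output a synthetic database whose two-way marginals are all within $\alpha$ of those of $\mu$;*
2. *output a circuit that samples a distribution within total variation distance $0.99$ of $\mu$.*

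To our knowledge, this is the first superpolynomial separation between private and non-private learning for a standard class of distributions. The second item allows any circuit, so it covers neural generators as well as graphical models.

The theorem holds even for width $d^\zeta$ and mixing time $d^{1+\zeta}$, for any $\zeta>0$. Under subexponential SXDH it holds for width $\operatorname{polylog} d$ and mixing time $d\operatorname{polylog}d$. Rapidly mixing models of width $O(\log d)$ can be learned privately and efficiently (Section 5.2), so the width is then optimal up to the power of the logarithm.

Our assumption is stronger than the one-way functions used in [27]. Our second result explains why.

**Theorem 1.2.** *If every promise problem in SZK is solvable in probabilistic polynomial time, then $\mathcal R_d$ has an efficient private learner.*

A proof of Theorem 1.1 from one-way functions would thus derive hardness in SZK from one-way functions. This is not known, and fully black-box constructions cannot achieve it [5].

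**Techniques.** We follow the outline of [12, 27], in which an accurate output is decoded to a signature that identifies an input row. To make the distribution learnable, we replace each signature by a Groth–Sahai proof of knowledge of a signature [16], which anyone can rerandomize [2]. The proof system has two indistinguishable modes. In the hiding mode, rerandomizing any proof gives a uniformly random proof, so one row suffices to generate the whole distribution. In the binding mode, every proof that an efficient algorithm produces can be traced to an input row. We invoke accuracy in the first mode and contradict privacy in the second. Signatures with witness-indistinguishable proofs [7], and rerandomizable encryption [8], have been used before for other separations in differential privacy.

The main work is to realize this distribution as a rapidly mixing Ising model. We write rerandomization as a reversible computation [3], and let the dynamics diffuse along it in the manner of Feynman's clock [14]. Pieces of the computation are stored as independent sets in a consistency graph, as in [13]. Two features of the model deserve mention.

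- Mixing from *every* starting point means that anyone who knows the weights can find a valid proof from scratch. We arrange this with a "funnel" that leads every invalid configuration to a valid one. The funnel contains a secret proof, but it affects only configurations of negligible probability, so samples do not reveal it.
- The only obstacle to privacy is finding a starting point for the dynamics. A single public row makes efficient private learning possible (Section 5.1).

## 2. Preliminaries

### 2.1. Sanitizers and Learners

A *database* is a tuple $D\in(\{0,1\}^d)^n$. Two databases are *neighbors* if they differ in one row. We write TV for total variation distance and negl for a negligible function.

**Definition 2.1.** (Differential Privacy) [11] An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(D')\in E]\le e^\varepsilon\Pr[\mathcal A(D)\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

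**Definition 2.2.** (Accuracy) A database $\widehat D$ is *$\alpha$-accurate for* a distribution $\mu$ if, for all $i,j\in[d]$ and $b,b'\in\{0,1\}$, the fraction of its rows with $x_i=b$ and $x_j=b'$ is within $\alpha$ of the probability of that event under $\mu$.

A *generator* is a circuit whose inputs are uniformly random bits. An *efficient learner* for a class takes samples from any $\mu$ in the class and, in time $\operatorname{poly}(d,1/\alpha)$, outputs a generator whose expected distance from $\mu$ is at most $\alpha$. An *efficient private learner* must also be $(\varepsilon,\delta)$-differentially private, and may take time $\operatorname{poly}(d,1/\alpha,1/\varepsilon,\log(1/\delta))$.

### 2.2. Ising Models

An *Ising model* is a distribution on $\{0,1\}^d$ of the form
$$\mu(x)\propto\exp\Big(-\sum_i h_ix_i-\sum_{\{i,j\}}J_{ij}x_ix_j\Big).$$
Its *width* is $\max_i\big(|h_i|+\sum_{j\ne i}|J_{ij}|\big)$. One step of its *Glauber dynamics* $P$ picks a uniformly random coordinate and resamples it from $\mu$, conditioned on the others. Its *mixing time* $t_{\rm mix}$ is the least $t$ such that $\mathrm{TV}(P^t(x,\cdot),\mu)\le1/4$ for every $x$.

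We use two standard facts [21]. First, the distance after $j\cdot t_{\rm mix}$ steps is at most $2^{-j}$. Second, a lazy symmetric chain on a set $\Omega$ with spectral gap $g$ is within $\eta$ of uniform after $\lceil g^{-1}\ln(|\Omega|/\eta)\rceil$ steps.

### 2.3. PCPs

We need the PCP theorem with efficient encoding and decoding.

**Theorem 2.3.** ([27, Theorem 3.5 and its proof]) *There are constants $k\ge3$ and $\gamma>0$ and polynomial-time algorithms $\mathit{Red},\mathit{Enc},\mathit{Dec}$ with the following properties. For every circuit $C$, $\mathit{Red}(C)$ is a list of Boolean constraints on at most $k$ variables each. If $C(\tau)=1$, then $\mathit{Enc}(\tau,C)$ satisfies all the constraints. If $\pi$ satisfies at least a $1-\gamma$ fraction of them, then $C(\mathit{Dec}(\pi,C))=1$.*

## 3. Rapidly Mixing Models from Random Walks

In this section we show that any efficiently recognizable set whose elements can be reversibly rerandomized can be encoded in a rapidly mixing Ising model. No cryptography is involved.

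**Definition 3.1.** (Walk System) A *walk system* $\mathcal W$ consists of circuits $\mathit{Ver},\mathit{Move},\mathit{Back}$. The set $S=\{\tau:\mathit{Ver}(\tau)=1\}$ of *tokens* must be nonempty, and for each $g\in\{0,1\}^r$ the map $\mathit{Move}(g,\cdot)$ must permute $S$, with inverse $\mathit{Back}(g,\cdot)$. The system is *mixing* if
$$\Pr_g[\mathit{Move}(g,\tau)=\tau']\ge \frac1{2|S|}\qquad\text{for all }\tau,\tau'\in S.$$
Its *size* is the total size of the three circuits, including their inputs.

**Theorem 3.2.** *There are constants $\alpha,C>0$ and probabilistic polynomial-time algorithms $\mathit{Emb},\mathit{Ext}$ with the following property. For every mixing walk system $\mathcal W$ of sufficiently large size $s$ and every $d\ge s^C$, there are an Ising model $\mu$ on $\{0,1\}^d$ and a set $\Omega^*$ with $\mu(\Omega^*)\ge1-2^{-s/3}$ such that:*

1. *$\mu$ has width at most $s^C$ and mixing time at most $s^Cd\log d$;*
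2. *for uniform $\tau\in S$, the distribution of $\mathit{Emb}(\mathcal W,\tau,1^d)$ is within $2^{-s/3}$ of $\mu$;*
3. *$\mathit{Ext}(\mathcal W,\widehat D)\in S$ whenever $\widehat D$ is $\alpha$-accurate for $\mu$ or contains a row in $\Omega^*$.*

The proof occupies the rest of the section. Let $(\varphi_1,\dots,\varphi_m)=\mathit{Red}(\mathit{Ver})$.

### 3.1. The Consistency Graph

We build a circuit on a token register, a coin register of $r$ wires, and polynomially many work wires. It has three kinds of gates. A *reversible gate* is a NOT, CNOT or Toffoli gate. A *coin gate* replaces the value of one wire by an arbitrary bit. A *test gate* reads at most $k$ wires and requires that they satisfy a given predicate. One *round* of the circuit is as follows, where $\tau$ denotes the contents of the token register.

> **One round.**
> 1. Test that each work wire is $0$.
> 2. Reversibly compute $\mathit{Ver}(\tau)$, test that it is $1$, and uncompute.
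> 3. Reversibly compute $\mathit{Enc}(\tau,\mathit{Ver})$, apply one test gate for each $\varphi_i$, and uncompute.
> 4. Apply a coin gate to each coin wire. Let $g$ be the new contents of the coin register.
> 5. Compute $\tau'=\mathit{Move}(g,\tau)$ into blank work wires, XOR $\mathit{Back}(g,\tau')$ into the token register, and swap $\tau'$ into that register. Uncompute the scratch work after each of the two computations.

By adding trivial tests, we ensure that a round touches every wire and has at least $s$ gates.

Repeat the round indefinitely in both directions. Reversible gates and coin gates cut the wires they touch into *segments*; test gates do not. A *label* of a gate is an assignment to the segments it touches that obeys the gate. Each gate has at most $L=2^k$ labels.

Give each gate two consecutive integer *positions*, called *twins*, so that round $i$ occupies the positions $[i\ell,(i+1)\ell-1]$. Here $s\le\ell\le\operatorname{poly}(s)$. A *history* on an interval assigns a label to each of its positions so that no two labels disagree on a segment. In particular, twins get the same label. An interval is *long* if it contains a whole round, as does every interval of at least $2\ell-1$ positions.

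A state of the wires is *clean* if the work wires are $0$ and the token register holds an element of $S$.

**Claim 3.3.** *A long interval $I$ that meets $c$ coin gates has exactly $|S|2^{r+c}$ histories. A uniform one is obtained as follows: take any round that begins no later than $I$, start it in a uniform clean state, run forward using fair bits at the coin gates, and record the labels on $I$.*

*Proof.* Call a state *legal* at a given point of a round if it can be reached there from a clean state at the start of the round. A round started in a clean state passes all its tests. Since $\mathit{Move}(g,\cdot)$ permutes $S$, the legal states at its end are exactly the clean ones. Each reversible or test gate is a bijection between the legal states on its two sides. On both sides of a coin gate the legal states are the clean ones, and the gate relates each of them to two on the other side. Thus there are $|S|2^r$ legal states at every point, legality propagates in both directions, and running forward preserves the uniform distribution on legal states.

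A history on $I$ determines the state before and after each gate meeting $I$, because every wire is touched in $I$. Steps 1 and 2 force a whole round inside $I$ to start in a clean state, so all these states are legal. Hence histories correspond bijectively to a legal initial state together with one bit for each coin gate. ∎

Put $N=2\ell$ and $M=6\ell$, and wrap the positions around the cycle $\mathbb Z_M$. The graph $G$ has a vertex for each position in $\mathbb Z_M$ and each label of that position's gate. Write $V$ for its vertex set. Two distinct vertices are adjacent if

- they have the same position, or
- their positions are at cyclic distance at least $N$, or
- their positions are at cyclic distance less than $N$, and their labels disagree on a segment when the shorter arc between them is unrolled.

Let $\Omega$ be the family of independent sets of $G$ of size $N$ or $N-1$. The *shape* of $z\in\Omega$ is the set of positions it occupies. Put $K=|S|2^{3r}$.

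**Claim 3.4.** *The members of $\Omega$ are the histories on arcs of $N$ positions ("full" states), the histories on arcs of $N-1$ positions, and the full states with one interior position deleted ("punctured" states). There are $MN$ shapes, and each is the shape of either $K$ or $2K$ states.*

*Proof.* Fix a position occupied by an independent set, and lift all occupied positions to integers within $N-1$ of it. The extreme lifts differ by some $\Delta\le2(N-1)$. Since $M-\Delta>N-1$, independence forces $\Delta\le N-1$. So the set lies in an arc of $N$ positions, with at most one vertex per position.

If only an interior position of this arc is missing, then its twin is present, and copying the twin's label is the unique way to complete the history. This gives the classification, and the number of shapes is $M+M+M(N-2)=MN$.

An arc of $N-1$ or $N$ positions meets two rounds' worth of consecutive gates and at most one more gate. It therefore meets $2r$ or $2r+1$ coin gates, and Claim 3.3 gives the counts. ∎

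These claims let us turn a uniform token $\tau$ into a uniform member of $\Omega$. Choose a shape with probability proportional to $2^c$, where $c$ is the number of coin gates meeting its arc. Then run the circuit from $\tau$ with uniform coins, and record the labels on that shape. This takes polynomial time, with error at most $2^{-s}$ in the choice of shape.

### 3.2. Mixing Among the Independent Sets

Join two members of $\Omega$ by an edge if they differ in one vertex. For $f:\Omega\to\mathbb R$, let $\mathcal E(f)$ be the sum of $(f(z)-f(z'))^2$ over these edges. The next lemma is proved by a multicommodity flow argument [25].

**Lemma 3.5.** *For every $f:\Omega\to\mathbb R$ there is a number $\bar f$ with $\sum_{z\in\Omega}(f(z)-\bar f)^2\le66M^4\,\mathcal E(f)$.*

*Proof.* Let $F_p$ be the set of full states on the arc starting at $p$, and let $\bar f$ be the mean of $f$ on $F_0$. Fix $0\le p<M$ and put $q=M+p$. Draw a uniform history on $[0,q+N-1]$, and let $z_j$ be its restriction to $[j,j+N-1]$. By Claim 3.3, $z_j$ is uniform on $F_{j\bmod M}$.

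The state $z_0$ covers rounds 0 and 1. Condition on it, and let $\tau$ be the token at the end of round 1. Round 3 ends with token $\tau'$ and coins $g'$ with probability
$$2^{-r}\Pr_g[\mathit{Move}(g,\tau)=\mathit{Back}(g',\tau')]\ge\frac1{2\cdot2^r|S|}.$$
This is half the uniform probability of a clean state. Since $z_q$ begins after round 3, it follows that
$$\Pr[z_0=u,\ z_q=v]\ge\frac1{2|F_0||F_p|}\qquad\text{for all }u\in F_0,\ v\in F_p.\tag{1}$$

We pass from $z_j$ to $z_{j+1}$ by deleting the first vertex and adding a new last vertex. This gives a path of $2q\le4M$ edges from $z_0$ to $z_q$. The edge used at a given step is determined by its full endpoint, so it equals any fixed edge with probability at most $1/K$. By Cauchy–Schwarz,
$$\mathbb E\big[(f(z_0)-f(z_q))^2\big]\le16M^2\mathcal E(f)/K.$$
Combining this with (1), Jensen's inequality over $u\in F_0$, and $|F_p|\le2K$ gives
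$$\sum_{v\in F_p}(f(v)-\bar f)^2\le64M^2\mathcal E(f).$$

So the full states contribute at most $64M^3\mathcal E(f)$ in total. Every other state has a full neighbor, and every full state has $N$ neighbors. The other states therefore contribute at most $2\mathcal E(f)+2N\cdot64M^3\mathcal E(f)$. The lemma follows because $2N+1\le M$. ∎

### 3.3. Removing Local Minima

It is easy to write a quadratic function that is minimized exactly on $\Omega$. For rapid mixing we need one that has no other local minima.

Use variables $z\in\{0,1\}^V$, viewed as a set of vertices, a reservoir $y\in\{0,1\}^N$, and two switches $a,b\in\{0,1\}$. This makes $d_0=|V|+N+2$ variables, where $s\le M\le d_0\le\operatorname{poly}(s)$. Fix any full state $z^*$. Let $\operatorname{conf}(z)$ count the edges of $G$ inside $z$, and put $t=|z|+|y|-(N-1)$. Define
$$H=24N\operatorname{conf}(z)+6N\,t(t-1)+W,$$
where
$$W=8N(1-a)|y|+a\big(6N+|z|-|y|\big)+b\Big(6N(1-a)+6N|z\setminus z^*|+2|y|-2|z|-2N-1\Big).$$
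Then $H$ is a quadratic polynomial with integer coefficients. Informally, switch $a$ drains $z$ into the reservoir, and switch $b$ then builds $z^*$.

The *ground states* are the configurations with $z\in\Omega$, $y=0$ and $a=b=0$. They have $H=0$.

**Lemma 3.6.** *In every configuration other than a ground state, some single flip decreases $H$. Consequently $H\ge1$ outside the ground states.*

*Proof.* Flipping one coordinate of $z$ or $y$ changes $W$ by at most $11N$.

If $t\ge2$, turn off any nonzero coordinate of $z$ or $y$. If $t\le-1$, then $|y|<N$, and we turn on a coordinate of $y$. In both cases $6Nt(t-1)$ falls by at least $12N$ and $\operatorname{conf}(z)$ does not rise, so $H$ decreases.

If $t\in\{0,1\}$ and $z$ contains an edge, remove one of its endpoints. Then $H$ changes by at most $-24N+12N+11N<0$.

It remains to treat independent $z$ with $t\in\{0,1\}$. Here $|z|+|y|\le N$. The following table covers all such configurations except the ground states. Each flip in it keeps the first two terms of $H$ equal to zero.

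| $(a,b)$ | Condition | Flip | Change in $H$ |
|---|---|---|---|
| $(0,0)$ or $(0,1)$ | $y\ne0$ | turn $a$ on | $\le-N$ |
| $(0,1)$ | $y=0$ | turn $b$ off | $\le-(2N-1)$ |
| $(1,0)$ | $t=0$ | turn on a bit of $y$ | $-1$ |
| $(1,0)$ | $t=1$, $z\ne\emptyset$ | remove a vertex of $z$ | $-1$ |
| $(1,0)$ | $t=1$, $z=\emptyset$ | turn $b$ on | $-1$ |
| $(1,1)$ | $z\not\subseteq z^*$ | turn $b$ off | $\le-(2N-1)$ |
| $(1,1)$ | $z\subseteq z^*$, $t=0$ | add a vertex of $z^*\setminus z$ | $-1$ |
| $(1,1)$ | $z\subseteq z^*$, $t=1$, $y\ne0$ | turn off a bit of $y$ | $-1$ |
| $(1,1)$ | $z=z^*$, $y=0$ | turn $a$ off | $-N$ |

Repeated descent must therefore end at a ground state. Since $H$ is integer-valued, the second assertion follows. ∎

*Proof of Theorem 3.2, parts 1 and 2.* Let $\mu_0\propto\exp(-d_0H)$. Obtain $\mu$ from $\mu_0$ by appending $d-d_0$ independent uniform bits, and let $\Omega^*$ consist of the ground states with arbitrary appended bits. The width of $\mu$ is $O(d_0^3)$.

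By Lemma 3.6, the mass of $\mu$ outside $\Omega^*$ is at most $(2/e)^{d_0}$, and all points of $\Omega^*$ have equal mass. The algorithm $\mathit{Emb}$ samples $z$ as described after Claim 3.4, sets $y=0$ and $a=b=0$, and appends uniform bits. Its error is at most $2^{-s}+(2/e)^s\le2^{-s/3}$. Note that it does not use $z^*$.

To bound the mixing time of $\mu_0$, consider the chain that picks a random coordinate and flips it with probability $1$, $1/2$ or $0$, according as $H$ would decrease, stay the same or increase. A step of this chain can be coupled with a step of the Glauber dynamics except with probability $e^{-d_0}$.

By Lemma 3.6, this chain reaches a ground state within $d_0\max H=O(d_0^4)$ steps in expectation. From then on it is the lazy symmetric walk on $\Omega$ that crosses each incident edge with probability $1/(2d_0)$. The Dirichlet form of this walk is $\mathcal E(f)/(2d_0|\Omega|)$, so its spectral gap is at least $1/(132d_0M^4)$ by Lemma 3.5. Hence, for some $T_0=O(d_0^6)$, the chain is within $1/10$ of uniform on the ground states after $T_0$ steps, from any start. The coupling error $T_0e^{-d_0}$ tends to zero, so the Glauber dynamics is then within $1/8$ of $\mu_0$.

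Finally, run the dynamics of $\mu$ for $O(d(T_0+\log d))$ steps. With probability at least $7/8$, every appended bit is updated and at least $T_0$ updates fall on the first $d_0$ coordinates. Condition on which steps update which appended bits. The two parts then evolve independently, so the overall distance from $\mu$ is at most $1/4$. Part 1 follows for a large enough constant $C$. ∎

### 3.4. Decoding from Two-Way Marginals

*Proof of Theorem 3.2, part 3.* We construct a quadratic polynomial that has positive mean under $\mu$ and is positive only on rows from which a token can be decoded.

For an arbitrary $z\in\{0,1\}^V$, let $o_j\in\{0,\dots,L\}$ be the number of its vertices at position $j$. Let $j(i)$ be a position of the test gate for $\varphi_i$ in round 0. For each variable $v$ appearing in a constraint, fix one such constraint $\varphi_i$ and put $j(v)=j(i)$. Define the assignment $\pi(z)$ by reading each $v$ from the label at $j(v)$ if $o_{j(v)}=1$, and setting all other variables to $0$.

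Let $I_i$ consist of the positions $0$, $\ell-1$ and $j(i)$, and the positions $j(v)$ for the variables $v$ of $\varphi_i$. Let $\operatorname{conf}_i(z)$ count the edges of $G$ inside $z$ whose endpoints both have positions in $I_i$. Put
$$B_i(z)=\big((k+3)L^2+1\big)\operatorname{conf}_i(z)+\sum_{j\in I_i}(o_j-o_0)(o_j-o_{\ell-1}).$$

Each product in the sum is at least $-L^2$, so $B_i\ge1$ when $\operatorname{conf}_i\ge1$. When $\operatorname{conf}_i=0$, we have $o_j\in\{0,1\}$ for all $j\in I_i$. The $j$th product is then $1$ if $o_0=o_{\ell-1}\ne o_j$, and $0$ otherwise. Thus $B_i$ is a nonnegative integer. Moreover, if $B_i=0$ and $o_0o_{\ell-1}\ge1$, then each position in $I_i$ carries exactly one label and these labels agree. In that case $\pi(z)$ satisfies $\varphi_i$, because all the tests in Step 3 read a given variable from the same segment.

Now define
$$\Psi(z)=o_0\,o_{\ell-1}-\frac{L^2}{\gamma}\cdot\frac1m\sum_{i=1}^mB_i(z).$$
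If $\Psi(z)>0$, then $o_0o_{\ell-1}\ge1$ and the average of the $B_i$ is less than $\gamma$. So $\pi(z)$ satisfies at least a $1-\gamma$ fraction of the constraints, and $\mathit{Dec}(\pi(z),\mathit{Ver})\in S$. Also, $\Psi$ is quadratic, and the absolute values of its coefficients sum to at most a constant $A$ that depends only on $k$ and $\gamma$.

Let $z$ be uniform in $\Omega$. By Claim 3.4, each shape has probability between $1/(2MN)$ and $2/(MN)$. At least $(\ell+1)(N-4)$ shapes contain both $0$ and $\ell-1$. Hence $\mathbb E[o_0o_{\ell-1}]\ge1/12-o(1)$.

An arc of $N-1$ or $N$ positions that contains $0$ and $\ell-1$ contains all of round 0, and one that contains neither is disjoint from round 0. So $B_i(z)=0$ unless $z$ is punctured at a position in $I_i$. At most $(k+3)N$ shapes are punctured there, so $\mathbb E[B_i]=O(1/M)$.

It follows that $\mathbb E_\mu[\Psi]\ge1/13$ for large $s$. Set $\alpha=1/(14A)$. Each nonconstant monomial of $\Psi$ is a marginal as in Definition 2.2, so $\Psi$ has positive mean on any $\alpha$-accurate database. Some row of that database therefore decodes to a token.

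A row in $\Omega^*$ yields a token directly: fill its puncture, if any, and read the token register at the start of a whole round. The algorithm $\mathit{Ext}$ tries both decodings on every row and returns any result accepted by $\mathit{Ver}$. ∎

## 4. Hard-to-Sanitize Distributions from Traceable Tokens

We now construct a mixing walk system that is indistinguishable from one in which every token carries an identity.

### 4.1. Traceable Token Schemes

**Definition 4.1.** (Traceable Token Scheme) A *traceable token scheme* consists of three polynomial-time algorithms.

- $\mathit{Setup}(1^\kappa,\text{mode})$, where the mode is *hiding* or *binding*, outputs a walk system $\mathcal W$ of size at least $\kappa$ and a key $sk$. The key specifies an efficiently samplable set of at least $2^\kappa$ identities.
- $\mathit{Issue}(sk,\mathit{id})$ outputs a token in $S$.
- $\mathit{Trace}(sk,\tau)$ outputs an identity.

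Consider the experiment that runs $\mathit{Setup}$, draws independent uniform identities $\mathit{id}_1,\dots,\mathit{id}_n$, and independently sets $\tau_i\leftarrow\mathit{Issue}(sk,\mathit{id}_i)$. For every polynomial $n(\kappa)$, we require:

1. *Hiding.* In the hiding mode, $\mathcal W$ is mixing for large $\kappa$, and $\mathit{Issue}(sk,\mathit{id})$ is within $\operatorname{negl}(\kappa)$ of uniform on $S$ for every $\mathit{id}$.
2. *Indistinguishability.* The distributions of $(\mathcal W,\tau_1,\dots,\tau_n)$ in the two modes are computationally indistinguishable.
3. *Traceability.* In the binding mode, an efficient algorithm given $(\mathcal W,\tau_1,\dots,\tau_n)$ has negligible probability of producing $\tau\in S$ with $\mathit{Trace}(sk,\tau)\notin\{\mathit{id}_1,\dots,\mathit{id}_n\}$.

### 4.2. A Construction from Bilinear Groups

A bilinear group consists of groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $p\ge2^\kappa$, with fixed generators and an efficient nondegenerate pairing $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique, efficiently recognizable encodings. For a matrix $X$ over $\mathbb Z_p$, write $[X]_i$ for the matrix over $\mathbb G_i$ whose discrete logarithms are $X$. The *SXDH assumption* is that the decisional Diffie–Hellman problem is hard in both source groups. That is, for $i=1,2$, $[u,v,uv]_i$ is indistinguishable from $[u,v,w]_i$ when $u,v,w$ are uniform.

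We use *structure-preserving* signatures.

**Theorem 4.2.** (Kiltz, Pan and Wee [18]) *Under SXDH there is a signature scheme for messages in $\mathbb G_1$, existentially unforgeable under chosen-message attack, of the following form. The generators, verification key, message and signature together make up constant-length vectors $[a_1]_1$ and $[a_2]_2$. Verification checks, by pairings, a constant number of equations $a_1^{\top}\Gamma_ja_2=0$, where the $\Gamma_j$ are public matrices over $\mathbb Z_p$.*

Call a coordinate of $a_1$ or $a_2$ *fixed* if it holds a generator or part of the verification key.

**Proposition 4.3.** *Under SXDH, a traceable token scheme exists.*

The construction is the Groth–Sahai proof system [16] with the rerandomization of [2]. We give the details because we need rerandomization to be invertible and to reach every accepting string.

*Proof.* $\mathit{Setup}$ generates signature keys and, for $i=1,2$, the matrix
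$$U_i=\begin{pmatrix}1&u_i\\ v_i&u_iv_i+\sigma\end{pmatrix},$$
where $u_i,v_i$ are uniform, $\sigma=1$ in the hiding mode, and $\sigma=0$ in the binding mode. The circuits of $\mathcal W$ depend only on the group, the verification key, $[U_1]_1$ and $[U_2]_2$. The key $sk$ contains these, the signing key, and $v_1,v_2$. The identities are the elements of $\mathbb G_1$. Let $\iota=(0,1)^\top$.

A token consists of matrices $[C_1]_1$ and $[C_2]_2$, and $2\times2$ matrices $[\Pi_j]_2$ and $[\Theta_j]_1$ for each $j$. The matrix $C_i$ has two rows, and one column for each coordinate of $a_i$. The circuit $\mathit{Ver}$ checks that all encodings are valid, that the column for each fixed coordinate is $\iota$ times that coordinate, and, using the pairing, that
$$C_1\Gamma_jC_2^\top=U_1\Pi_j+\Theta_jU_2^\top\qquad\text{for all }j.\tag{2}$$

A move is specified by $2\times2$ matrices $Z_j$ and by matrices $X_1,X_2$ that have the dimensions of $C_1,C_2$ and vanish on the fixed columns. It sets
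$$C_1'=C_1+U_1X_1,\qquad \Pi_j'=\Pi_j+X_1\Gamma_jC_2'^{\top}+Z_jU_2^\top,$$
$$C_2'=C_2+U_2X_2,\qquad \Theta_j'=\Theta_j+C_1\Gamma_jX_2^\top-U_1Z_j.$$
Both sides of (2) increase by $U_1X_1\Gamma_jC_2'^\top+C_1\Gamma_jX_2^\top U_2^\top$, so validity is preserved. The move is computable by group operations. So is its inverse, which recovers $C_1,C_2$ and then subtracts the added terms. The string $g$ specifies each of the $O(1)$ free entries of the move as a $(\lceil\log_2p\rceil+\kappa)$-bit integer, reduced modulo $p$.

$\mathit{Issue}$ signs the identity, obtaining $[a_1]_1$ and $[a_2]_2$. It forms the valid token with $C_i=\iota a_i^\top$ and $\Pi_j=\Theta_j=0$, and applies a random move.

*Hiding.* Here $U_1$ and $U_2$ are invertible. Given two valid tokens, the equations for $C_1',C_2'$ and $\Pi_j'$ determine $X_1,X_2$ and $Z_j$ uniquely. The equation for $\Theta_j'$ then holds as well, because (2) determines $\Theta'_j$ from the other components. So exactly one move takes the first token to the second. Each move has at least $1-O(2^{-\kappa})$ times its uniform probability, and both requirements follow.

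*Indistinguishability.* The experiment can be run given only $[U_1]_1$ and $[U_2]_2$, by generating the signature keys oneself. By SXDH, in either mode the lower right entries of these matrices may be replaced by uniform ones.

*Traceability.* In the binding mode, the row vector $f_i=(-v_i,1)$ satisfies $f_iU_i=0$ and $f_i\iota=1$. The algorithm $\mathit{Trace}$ computes $[f_1C_1]_1$ and $[f_2C_2]_2$. For a valid token, these vectors have the correct fixed coordinates. Multiplying (2) by $f_1$ on the left and $f_2^\top$ on the right shows that they satisfy the verification equations. They therefore contain a validly signed message, which $\mathit{Trace}$ outputs. If this message is not among the $\mathit{id}_i$, then we have forged a signature after $n$ signing queries. ∎

### 4.3. Main Hardness Result

**Theorem 4.4.** *Suppose that a traceable token scheme exists, and let $\alpha$ be the constant of Theorem 3.2. For every $\zeta\in(0,1]$ there is $c>0$ such that the following holds for every polynomial $n=n(d)$ and every $\beta=\beta(d)\ge1/\operatorname{poly}(d)$.*

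*Let $\mathcal A$ be a polynomial-time algorithm. Suppose that, for all large $d$ and every Ising model $\mu$ on $\{0,1\}^d$ with width at most $d^\zeta$ and mixing time at most $d^{1+\zeta}$, with probability at least $\beta$ the output of $\mathcal A$ on $n$ samples from $\mu$ is either an $\alpha$-accurate database for $\mu$ or a generator within distance $0.99$ of $\mu$. Then $\mathcal A$ is not $(d^c,\beta/2n)$-differentially private.*

*Proof.* The size $s$ of $\mathcal W$ is polynomial in $\kappa$. Take $d=\kappa^{C'}$, where the integer $C'$ is large enough that $s^C\log d\le d^\zeta$ for large $\kappa$. Put $c=1/(2C')$, so that $d^c=\sqrt\kappa$. Consider the following efficient algorithm.

> **Token finder** $\mathcal F(\mathcal W,\tau_1,\dots,\tau_n)$.
> 1. Form the database $D$ with rows $\mathit{Emb}(\mathcal W,\tau_i,1^d)$.
> 2. Run $\mathcal A(D)$. If the output is a database, call it $\widehat D$. If it is a generator, let $\widehat D$ consist of $\kappa$ samples from it.
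> 3. Return $\widehat\tau=\mathit{Ext}(\mathcal W,\widehat D)$.

In the hiding mode, fix $(\mathcal W,sk)$ and let $\mu$ be the model given by Theorem 3.2. It satisfies the stated bounds on width and mixing time, and $D$ is negligibly close to $n$ independent samples from it. A generator within $0.99$ of $\mu$ hits $\Omega^*$ in $\kappa$ samples except with negligible probability. So part 3 of Theorem 3.2 gives
$$\Pr[\widehat\tau\in S]\ge\beta-\operatorname{negl}(\kappa).$$

This event can be tested using $\mathcal W$. By indistinguishability, the same bound holds in the binding mode, where we now work. Traceability gives
$$\sum_{i=1}^n\Pr[\mathit{Trace}(sk,\widehat\tau)=\mathit{id}_i]\ge\beta-\operatorname{negl}(\kappa).\tag{3}$$

Let $\widehat\tau^{(i)}$ be the result of Steps 2 and 3 when row $i$ of $D$ is replaced by $0^d$. Given $(\mathcal W,sk)$, it is independent of $\mathit{id}_i$. Hence
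$$\Pr[\mathit{Trace}(sk,\widehat\tau^{(i)})=\mathit{id}_i]\le2^{-\kappa}.$$

Suppose that $\mathcal A$ were $(\sqrt\kappa,\beta/2n)$-differentially private. Apply Definition 2.1 for each fixed $(\mathcal W,sk,\mathit{id}_i,D)$, and average. This bounds the left side of (3) by
$$n\big(e^{\sqrt\kappa}\,2^{-\kappa}+\beta/2n\big)=\beta/2+\operatorname{negl}(\kappa),$$
which contradicts (3) for large $\kappa$. ∎

Theorem 1.1 follows from Proposition 4.3 and Theorem 4.4, with $\zeta=1$ and $\beta=1/2$.

**Remark 4.5.** Suppose that, for some $\theta>0$, circuits of size $2^{\kappa^\theta}$ have advantage at most $2^{-\kappa^\theta}$ against SXDH. All the reductions above, including that of [18], lose only polynomial factors. Every negligible term is therefore at most $\operatorname{poly}(d)\cdot2^{-\kappa^{\Omega(1)}}$, and we may take $\kappa$ to be a sufficiently large power of $\log d$. Theorem 1.1 then holds for models of width $\operatorname{polylog}d$ and mixing time $d\operatorname{polylog}d$.

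## 5. Positive Results

We describe three conditions under which the obstacle disappears. The first two follow from known methods, and we include them to delimit Theorem 4.4. The third is Theorem 1.2. Throughout, $\alpha,\eta,\varepsilon,\delta\in(0,1)$.

### 5.1. Learning with One Public Row

For a randomized circuit $Q$ mapping $\{0,1\}^d$ to itself, let $Q_x$ be its output distribution on input $x$. Put $\operatorname{err}(Q)=\mathbb E_{x\sim\mu}\mathrm{TV}(Q_x,\mu)$.

**Lemma 5.1.** *There is an $(\varepsilon,\delta)$-differentially private algorithm that runs in time $\operatorname{poly}(d,1/\eta,1/\varepsilon,\log(1/\delta))$ and, given samples from any $\mu\in\mathcal R_d$, outputs $Q$ with $\mathbb E[\operatorname{err}(Q)]\le\eta$.*

*Proof.* The conditional probability $p_i(x)$ that $x_i=1$, given the other coordinates, is the logistic function of an affine form whose coefficients have $\ell_1$ norm at most $d$. Private logistic regression [28, Theorem 3.6] finds an estimate $\hat p_i$ of the same form with expected excess log loss at most $\rho$, in time $\operatorname{poly}(d,1/\rho,1/\varepsilon,\log(1/\delta))$. Use disjoint samples for the $d$ coordinates. The excess loss is an average Kullback–Leibler divergence, so Pinsker's and Jensen's inequalities give $\mathbb E\,\mathbb E_{x\sim\mu}|\hat p_i(x)-p_i(x)|\le\sqrt\rho$.

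Let $Q$ run the estimated dynamics for $T=d^2\lceil\log_2(2/\eta)\rceil$ steps. After $T$ steps, the true dynamics is within $\eta/2$ of $\mu$ from every start. Couple the two chains from a common $x\sim\mu$. The true chain is stationary, so they first separate at any given step with probability at most $\sqrt\rho$. Taking $\rho=(\eta/4T)^2$ leaves an error of $\eta/4$ for finite-precision sampling. ∎

Given one further sample $x$, the generator $Q_x$ has expected error at most $\eta$. This is the data-based initialization of [20]. It is an efficient learner for $\mathcal R_d$, and it is private for every row except $x$.

### 5.2. Models of Logarithmic Width

If $\mu$ has width $\lambda=O(\log d)$, the extra row is unnecessary. The reason, as in [19, 28], is that accuracy on average then implies accuracy everywhere.

To see this, let $\Delta$ be the difference between the affine forms defining $\hat p_i$ and $p_i$, and let $e_i=\mathbb E_\mu|\hat p_i-p_i|$. The logistic function has slope at least $e^{-\lambda}/11$ on $[-\lambda-1,\lambda+1]$, so $\mathbb E_\mu\min(1,|\Delta|)\le11e^\lambda e_i$. Flipping a coordinate changes $\mu(x)$ by a factor of at most $e^\lambda$. Hence, for some $x$, the sum of $\min(1,|\Delta|)$ over $x$ and its $d$ neighbors is at most $11(d+1)e^{2\lambda}e_i$. Since $\Delta$ is affine, it follows that
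$$\max_x|\hat p_i(x)-p_i(x)|\le11(d+1)^2e^{2\lambda}e_i.$$
So with a polynomially smaller $\rho$, the coupling in Lemma 5.1 works from the fixed start $0^d$.

### 5.3. Private Learning When SZK Is Easy

It remains to choose a starting point privately. Running $Q$ from a random row forgets that row when the data come from $\mathcal R_d$. On other databases it may not, so the algorithm must check. A link between such convergence checks and SZK appears in [4]. Our check resembles the filter of [26], and we repeat it at every step of the walk so that the remaining influence of the first row decays exponentially.

*Proof of Theorem 1.2.* We may assume $\delta\le\alpha$. Obtain $Q$ from Lemma 5.1, with $\eta$ to be chosen later. We use a separate database $D=(x_1,\dots,x_n)$ to choose a starting point, and we show that this choice is private for *every* $Q$. The combined algorithm is then $(\varepsilon,\delta)$-differentially private.

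Distinguishing pairs of generators at distance at least $1/4$ from pairs at distance at most $1/20$ is in SZK, because $(1/4)^2>1/20$ [24]. By assumption, this problem has an efficient algorithm. Reduce its error to $\delta2^{-2d-1}$, and choose its coins once. Except with probability $\delta/2$, we obtain a predicate $\mathit{Close}$ such that, for all $x,y\in\{0,1\}^d$,
$$\mathrm{TV}(Q_x,Q_y)\le1/20\ \Longrightarrow\ \mathit{Close}(x,y)\ \Longrightarrow\ \mathrm{TV}(Q_x,Q_y)<1/4.$$
Fix such a predicate. It now suffices to prove $(\varepsilon,\delta/2)$-differential privacy.

Put $R=\lceil\log_2(8/\delta)\rceil$, $\xi=\varepsilon\alpha/(100R)$ and $\theta=\xi/R$. Choose a polynomially large $n\ge1/\xi$ such that
$$\omega:=Re^{-\theta(n/2-1)}\le\min(\xi,\delta/4).$$
Let $c_D(y)$ count the indices $j$ for which $\mathit{Close}(x_j,y)$ holds. Set $w_D(y)=e^{-\theta(n-c_D(y))}$ if $c_D(y)>n/2$, and $w_D(y)=0$ otherwise.

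> **Trial.** Let $y_0$ be a uniformly random row of $D$. For $t=0,\dots,R-1$, fail with probability $1-w_D(y_t)$, and otherwise draw $y_{t+1}\sim Q_{y_t}$. Return $y_R$.
>
> **Starting point.** With probability $\alpha$, return $\bot$. Otherwise run $R+1$ independent trials. Return the result of the first if none of them fails, and return $\bot$ otherwise.

Let $\mathcal K_D(y,\cdot)=w_D(y)Q_y$, let $u_D$ be the empirical distribution of $D$, and let $\mathbf 1_x$ be the point mass at $x$. The output of a trial is described by the measure $\nu_D=u_D\mathcal K_D^R$. Its total mass $m_D$ is the probability that the trial succeeds.

**Claim 5.2.** *If $m_D>0$, then $(\mathbf 1_x\mathcal K_D^R)(E)\le(2/m_D)\,\nu_D(E)+2^{-R}$ for every point $x$ and every $E\subseteq\{0,1\}^d$.*

*Proof.* Write $\nu_t=u_D\mathcal K_D^t$. Its mass is at least $m_D$ for $t\le R$. Any two points $y,y'$ of positive weight are close to a common row, so $\mathrm{TV}(Q_y,Q_{y'})\le1/2$. After normalization, $\nu_{t+1}$ is a mixture of such distributions $Q_{y'}$. Hence, for every $y$ and every $t<R$, the measure $\mathcal K_D(y,\cdot)$ is at most $\nu_{t+1}/m_D$ plus a measure of mass at most $1/2$.

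By induction on $t$, the measure $\mathbf 1_x\mathcal K_D^t$ is at most $\big(\sum_{0\le j<t}2^{-j}\big)\nu_t/m_D$ plus a measure of mass at most $2^{-t}$. Taking $t=R$ proves the claim. ∎

*Privacy.* Let $D'$ be a neighbor of $D$, with new row $x'$. Then $w_{D'}\le e^\theta w_D+\omega/R$. So replacing $w_{D'}$ by $\min(w_{D'},e^\theta w_D)$ alters a trial on $D'$ with probability at most $\omega$. Also $u_{D'}\le u_D+\mathbf 1_{x'}/n$. Therefore, for every $E\subseteq\{0,1\}^d$,
$$\nu_{D'}(E)\le e^\xi\Big(\nu_D(E)+\frac1n(\mathbf 1_{x'}\mathcal K_D^R)(E)\Big)+\omega.\tag{4}$$
Taking $E=\{0,1\}^d$, and using the symmetry between $D$ and $D'$, gives $|m_D-m_{D'}|\le5\xi$.

On $D'$, the starting point lies in $E$ with probability $(1-\alpha)m_{D'}^R\,\nu_{D'}(E)$. If $m_{D'}\le1/2$, this is at most $2^{-R}\le\delta/8$. Otherwise $m_D\ge2/5$, so $m_{D'}\le e^{13\xi}m_D$. In this case (4) and Claim 5.2 give
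$$\nu_{D'}(E)\le e^{6\xi}\nu_D(E)+3\delta/8.$$
Since $(13R+6)\xi\le\varepsilon$, the required inequality holds for $E$ in both cases.

The probability of $\bot$ is $1-(1-\alpha)m_D^{R+1}$, which is at least $\alpha$. Between neighbors it changes by at most $5(R+1)\xi\le\varepsilon\alpha$, and so by a factor of at most $e^\varepsilon$. This proves privacy.

*Accuracy.* Now let the rows be independent samples from $\mu$. Call $y$ *good* if $\mathrm{TV}(Q_y,\mu)\le1/40$. A sample from $\mu$ is good except with probability $40\operatorname{err}(Q)$. If the trials are run without failures, each $y_t$ has law $\mu Q^t$, which is within $t\operatorname{err}(Q)$ of $\mu$. By a union bound, all rows and all visited points are good except with probability $O(n+R^3)\operatorname{err}(Q)$. In that event every weight encountered is $1$, so no trial fails.

Allowing for the initial chance of $\bot$ and for an incorrect predicate, the law of the starting point $y$ is within $\alpha+\delta/2+O(n+R^3)\operatorname{err}(Q)$ of $\mu$. The learner outputs $Q_y$, or an arbitrary generator if $y=\bot$. Its expected error is at most $3\alpha/2+O(n+R^3)\eta$. Neither $n$ nor $R$ depends on $\eta$, so an inverse-polynomial $\eta$ makes this at most $2\alpha$. Rescaling $\alpha$ completes the proof. ∎

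## References

[1] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal, Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878 (2026)

[2] M. Belenkiy, J. Camenisch, M. Chase, M. Kohlweiss, A. Lysyanskaya, H. Shacham, Randomizable proofs and delegatable anonymous credentials. In *CRYPTO* (2009)

[3] C.H. Bennett, Logical reversibility of computation. *IBM J. Res. Dev.* **17** (1973)

[4] N. Bhatnagar, A. Bogdanov, E. Mossel, The computational complexity of estimating MCMC convergence time. In *RANDOM* (2011)

[5] N. Bitansky, A. Degwekar, V. Vaikuntanathan, Structure vs. hardness through the obfuscation lens. In *CRYPTO* (2017)

[6] A. Blum, K. Ligett, A. Roth, A learning theory approach to non-interactive database privacy. In *STOC* (2008)

[7] M. Bun, Y.-H. Chen, S. Vadhan, Separating computational and statistical differential privacy in the client-server model. In *TCC* (2016-B)

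[8] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell, Stability is stable: connections between replicability, privacy, and adaptive generalization. In *STOC* (2023)

[9] M. Bun, G. Kamath, T. Steinke, Z.S. Wu, Private hypothesis selection. In *NeurIPS* (2019)

[10] M. Bun, M. Zhandry, Order-revealing encryption and the hardness of private learning. In *TCC* (2016-A)

[11] C. Dwork, F. McSherry, K. Nissim, A. Smith, Calibrating noise to sensitivity in private data analysis. In *TCC* (2006)

[12] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan, On the complexity of differentially private data release: efficient algorithms and hardness results. In *STOC* (2009)

[13] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy, Interactive proofs and the hardness of approximating cliques. *J. ACM* **43** (1996)

[14] R.P. Feynman, Quantum mechanical computers. *Found. Phys.* **16** (1986)

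[15] K. Georgiev, S.B. Hopkins, Privacy induces robustness: information-computation gaps and sparse mean estimation. In *NeurIPS* (2022)

[16] J. Groth, A. Sahai, Efficient non-interactive proof systems for bilinear groups. In *EUROCRYPT* (2008)

[17] S.P. Kasiviswanathan, H.K. Lee, K. Nissim, S. Raskhodnikova, A. Smith, What can we learn privately? In *FOCS* (2008)

[18] E. Kiltz, J. Pan, H. Wee, Structure-preserving signatures from standard assumptions, revisited. In *CRYPTO* (2015)

[19] A. Klivans, R. Meka, Learning graphical models using multiplicative weights. In *FOCS* (2017)

[20] F. Koehler, H. Lee, T.-D. Vuong, Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117 (2024)

[21] D.A. Levin, Y. Peres, *Markov Chains and Mixing Times*, 2nd edn. American Mathematical Society (2017)

[22] R. McKenna, D. Sheldon, G. Miklau, Graphical-model based estimation and inference for differential privacy. In *ICML* (2019)

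[23] A. Risteski, T.-D. Vuong, A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752 (2026)

[24] A. Sahai, S. Vadhan, A complete problem for statistical zero knowledge. *J. ACM* **50** (2003)

[25] A. Sinclair, Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* **1** (1992)

[26] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer, FriendlyCore: practical differentially private aggregation. In *ICML* (2022)

[27] J. Ullman, S. Vadhan, PCPs and the hardness of generating synthetic data. *J. Cryptol.* **33**, 2078–2112 (2020)

[28] H. Zhang, G. Kamath, J. Kulkarni, Z.S. Wu, Privately learning Markov random fields. In *ICML* (2020); arXiv:2002.09463
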